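\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\zhat}{\widehat{\bm{z}}}
\newcommand{\errmax}{\overline{\epsilon}}
\newcommand{\inmax}{\overline{\nu}}

\begin{document}

\title{A Short Proof of the Tracking Bound for $\ell_1$ Dynamic Filtering via a Sparsity Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basis pursuit de-noising with dynamic filtering (BPDN-DF) tracks a sparse signal by adding a prediction penalty to $\ell_1$-regularized least squares. Charles, Balavoine and Rozell bounded its error by a geometric transient plus a steady-state term, using an analysis of the iterates of a soft-thresholding solver. This paper derives the same bound, with the same constants and the same restricted isometry order, from one optimality condition. We minimize the cost under a cap on the number of spurious coefficients and show that the cap is not reached. The original theorem is false as printed, because it omits a restriction that its proof uses. We prove it with that restriction restored, and also under two weaker conditions which, unlike the original hypotheses taken together, allow non-zero noise. Explicit examples show that neither condition can be removed.
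\end{abstract}

\section{Introduction}

Streaming measurements of a high-dimensional signal are often too few to determine its current value. Two kinds of prior knowledge can make up the difference: the signal may be sparse in a known basis, and its past may predict its present. A causal estimator that uses both feeds each of its errors into the next estimate, so the basic theoretical question is whether these errors die out or accumulate.

We study this question for a state $\bm{x}_n\in\mathbb{R}^N$ and measurements $\bm{y}_n\in\mathbb{R}^M$ given by
\begin{equation}
\bm{x}_n=f_n(\bm{x}_{n-1})+\bm{\nu}_n,\qquad
\bm{y}_n=\bm{G}_n\bm{x}_n+\bm{\epsilon}_n,\qquad n\ge1. \label{eq:model}
\end{equation}
The maps $f_n$ and matrices $\bm{G}_n$ are known, the innovations $\bm{\nu}_n$ and noise $\bm{\epsilon}_n$ are bounded, and $\bm{x}_n=\bm{W}\bm{z}_n$ with $\bm{z}_n$ sparse. The main theorem of Charles, Balavoine and Rozell~\cite[Theorem~III.1]{CBR} is an error bound for the BPDN-DF estimator in this model.

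In this paper we prove that bound with one short lemma and an induction over time. The argument needs no solver, step size or limit, and its only outside ingredient is the subgradient test for a minimum of a convex function. One qualification is unavoidable. Under the hypotheses printed in~\cite[Theorem~III.1]{CBR} alone, the error can grow exponentially. The proof in~\cite{CBR} relies on a further restriction, stated in a lemma of its appendix. We obtain the full conclusion under weaker hypotheses than that proof uses, and we give counterexamples to the printed statement.

\section{Background and Related Work}

\subsection{Sparse Signal Estimation}

A matrix $\bm{G}$ has the restricted isometry property RIP$(k,\delta)$ with respect to $\bm{W}$, where $0\le\delta<1$, if $\bm{A}=\bm{G}\bm{W}$ satisfies
$(1-\delta)\norm{\bm{z}}_2^2\le\norm{\bm{A}\bm{z}}_2^2\le(1+\delta)\norm{\bm{z}}_2^2$ for all $k$-sparse $\bm{z}$. Let the subscript $J$ select the columns or entries indexed by $J$. For $|J|\le k$ the eigenvalues of $\bm{A}_J^T\bm{A}_J$ then lie in $[1-\delta,1+\delta]$, so in operator norm
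\begin{equation}
\norm{\bm{I}-\bm{A}_J^T\bm{A}_J}\le\delta,\qquad \norm{\bm{A}_J^T}\le\sqrt{1+\delta}. \label{eq:rip}
\end{equation}
We also use the soft threshold $T_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$. It is $1$-Lipschitz, it satisfies $|T_\lambda(t)-t|=\min\{\lambda,|t|\}$, and $s=T_\lambda(t)$ holds exactly when $t-s$ is a subgradient of $\lambda|\cdot|$ at $s$.

The obstacle to applying~\eqref{eq:rip} to an $\ell_1$-regularized estimate is that the estimate is not known in advance to be sparse. Our way around it combines several existing ideas. Counting active coefficients through the optimality conditions is standard in work on the sparsity of the LASSO~\cite{ZH,BC,FTZ,Fou}. Solving a restricted problem and then checking global optimality is the pattern of the primal-dual witness method~\cite{Wai}, where the restriction is to the true support. We instead allow a bounded number of additional coefficients in any positions. The principle that an unsaturated cap certifies a global minimum is familiar from low-rank semidefinite programming~\cite{JBAS}, and the LASSO with a sparsity cap is studied in its own right in~\cite{Zha}. Finally, the comparison with a soft-thresholded copy of the true signal is used in~\cite{McR}, and a version of the scalar inequality behind it appears in~\cite[Lemma~1]{JJL}.

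\subsection{Sparsity in Dynamic Signals}

Early stability bounds for BPDN-DF were derived from existing sparse recovery results in~\cite{CR}. The sharper bound of~\cite{CBR} follows the approach of Balavoine, Rozell and Romberg~\cite{BRR}, who control the active set of the iterative soft-thresholding algorithm (ISTA) through the energy of its un-thresholded state. The proof in~\cite{CBR} bounds this state on a changing index set, imports a support bound from~\cite{BRR}, and solves a recursion over solver iterations. It then invokes the convergence theory of ISTA, solves a second recursion over time, and checks an error bound that was assumed along the way. We know of no later proof of that result.

We keep the energy count of~\cite{BRR} and the recursion over time, but apply the count to a single vector at each time step. Our condition~\eqref{eq:cond} below has the same form as the one for continuous-time thresholding in~\cite[Theorem~2]{BRR}, without the additive term for the norm of the signal.

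\section{Basis Pursuit De-Noising with Dynamic Filtering}
\label{sec:main}

Given weights $\kappa,\lambda>0$ and an initial estimate $\zhat_0$, BPDN-DF defines $\zhat_n$ as the minimizer of
\begin{equation}
F_n(\bm{z})=\frac12\norm{\bm{y}_n-\bm{G}_n\bm{W}\bm{z}}_2^2
+\frac{\kappa}{2}\norm{\bm{W}\bm{z}-f_n(\bm{W}\zhat_{n-1})}_2^2+\lambda\norm{\bm{z}}_1. \label{eq:cost}
\end{equation}
Its error is $\bm{e}_n=\zhat_n-\bm{z}_n$. In terms of the parameter $\gamma>0$ of~\cite{CBR}, the program displayed there has $\lambda=\gamma/2$, while the iteration analyzed in its appendix corresponds to $\lambda=(1+\delta)(1+\kappa)\gamma$. We leave $\lambda$ free so as to cover both.

Throughout we assume that $\bm{W}^T\bm{W}=\bm{I}$, that $q\ge0$ is an integer, and that for every $n$:
\begin{itemize}
\item $\bm{z}_n$ is $S$-sparse and $\norm{\bm{z}_n}_2\le b$;
\item $\bm{G}_n$ satisfies RIP$(S+2q,\delta)$ with respect to $\bm{W}$;
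\item $f_n$ is $f^*$-Lipschitz, $\norm{\bm{\epsilon}_n}_2\le\errmax$ and $\norm{\bm{\nu}_n}_2\le\inmax$.
\end{itemize}
This is the setting of the proof in~\cite{CBR}.\footnote{That proof replaces $\bm{W}_J^T\bm{W}$ by $\bm{I}_J$, normalizes the RIP as in~\eqref{eq:rip}, and uses $q$ as a number of entries. Neither proof treats overcomplete $\bm{W}$.} The cost $F_n$ is strongly convex, so $\zhat_n$ is unique. We abbreviate
\[
\sigma=\sqrt{1+\delta}\,\errmax+\kappa\inmax,\qquad
\theta=\delta+\kappa f^*,\qquad
D=1+\kappa-\theta,\qquad
\beta=\frac{\kappa f^*}{1+\kappa-\delta}.
\]
Thus $D>0$ exactly when $\beta<1$. Our main result is the following.

\begin{thm}
\label{thm:main}
Suppose that $q\ge1$ and $D>0$. Let $B\ge\min\{\lambda\sqrt S,(1+\kappa)b\}$ and $E=(B+\sigma)/D$. If
\begin{equation}
\sigma+\theta\max\{\norm{\bm{e}_0}_2,E\}\le\lambda\sqrt{2q}, \label{eq:cond}
\end{equation}
then for every $n\ge1$
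\[
\norm{\bm{e}_n}_2\le\beta^n\norm{\bm{e}_0}_2+(1-\beta^n)E,
\]
and $\zhat_n$ has fewer than $2q$ non-zero entries outside the support of $\bm{z}_n$.
\end{thm}

The proof is in Appendices~\ref{app:step} and~\ref{app:rec}. To compare with~\cite{CBR}, put $\Lambda=(1+\delta)(1+\kappa)\gamma\sqrt q$. The inequality assumed in~\cite[Theorem~III.1]{CBR} rearranges to
\begin{equation}
\Lambda+\sigma\le(1+\kappa-\theta)b. \label{eq:printed}
\end{equation}
The proof there also takes $\zhat_0=\bm{0}$, so that $\norm{\bm{e}_0}_2\le b$, and uses the restriction in~\cite[Lemma~VII.1]{CBR}. The need for this restriction is acknowledged in the discussion after that theorem. At the step size $(1+\delta)^{-1}$ that produces the stated constants, the restriction implies
\begin{equation}
(1+\kappa+\theta)b+\sigma\le\Lambda. \label{eq:omitted}
\end{equation}
Choosing $B=\Lambda$ in Theorem~\ref{thm:main} recovers the original bound (see Appendix~\ref{app:cor}).

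\begin{cor}
\label{cor:cbr}
Suppose that~\eqref{eq:printed} holds and $\norm{\bm{e}_0}_2\le b$. Suppose also that~\eqref{eq:omitted} holds or, more generally, that
\begin{equation}
\text{\rm(a)}\ \ \min\{\lambda\sqrt S,(1+\kappa)b\}\le\Lambda
\qquad\text{and}\qquad
\text{\rm(b)}\ \ \sigma+\theta b\le\lambda\sqrt{2q}. \label{eq:ab}
\end{equation}
Then
\begin{equation}
\norm{\zhat_n-\bm{z}_n}_2\le\beta^n\norm{\bm{e}_0}_2+(1-\beta^n)\left(C_1\sqrt q+C_2\errmax+C_3\inmax\right), \label{eq:cbr}
\end{equation}
where
\[
C_1=\frac{(1+\delta)(1+\kappa)\gamma}{1+\kappa-\delta-\kappa f^*},\qquad
C_2=\frac{\sqrt{1+\delta}}{1+\kappa-\delta-\kappa f^*},\qquad
C_3=\frac{\kappa}{1+\kappa-\delta-\kappa f^*}.
\]
\end{cor}

The extra generality matters. Adding~\eqref{eq:printed} and~\eqref{eq:omitted} gives $\sigma+\theta b\le0$, so the hypotheses of the original proof hold together only in the absence of noise and innovations. Condition (b) replaces this zero by $\lambda\sqrt{2q}$. Condition (a) is automatic when $q\ge S$, for either value of $\lambda$ above. For example,~\eqref{eq:printed} and~\eqref{eq:ab} hold with $\lambda=\gamma/2$, $q=S$, $\delta=\kappa=0.1$, $f^*=1$, $b=2\gamma\sqrt q$ and any $\sigma\le0.3\gamma\sqrt q$.

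The choice $B=\lambda\sqrt S$ removes $b$ from Theorem~\ref{thm:main} altogether. Condition~\eqref{eq:cond} then reads
\[
\sigma+\theta\norm{\bm{e}_0}_2\le\lambda\sqrt{2q}
\qquad\text{and}\qquad
(1+\kappa)\sigma\le\lambda\bigl(D\sqrt{2q}-\theta\sqrt S\bigr).
\]
Provided $\theta\sqrt S<D\sqrt{2q}$, it asks only that $\lambda$ be large enough relative to the noise and the initial error, however strong the signal is.

\section{Stylized Tracking Scenarios}

The next two examples satisfy every hypothesis printed in~\cite[Theorem~III.1]{CBR} and violate~\eqref{eq:cbr}. Each satisfies one of the conditions in~\eqref{eq:ab}, so the other cannot be dropped. In both, $\bm{W}=\bm{I}$, $\zhat_0=\bm{0}$, $\errmax=\inmax=0$, and $\bm{x}_n=\bm{x}_0$ for all $n$.

\subsection{Shrinkage bias}

Let $\bm{G}_n=\bm{I}$, let $\bm{x}_0$ have $S$ non-zero entries equal to $b/\sqrt S$, and let $f_n$ be the constant map with value $\bm{x}_0$. Then $\delta=f^*=\beta=0$, and (b) holds. The estimate is obtained by soft-thresholding $\bm{x}_0$ at level $\lambda/(1+\kappa)$, so
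\[
\norm{\bm{e}_n}_2=\frac{\min\{\lambda\sqrt S,(1+\kappa)b\}}{1+\kappa},\qquad n\ge1.
\]
Theorem~\ref{thm:main}, with the smallest allowed $B$, is therefore attained with equality. If (a) fails, then~\eqref{eq:printed} holds and the error exceeds the right side of~\eqref{eq:cbr}, which is $\Lambda/(1+\kappa)$. For instance, $\gamma=\kappa=q=1$, $\lambda=1/2$, $S=25$ and $b=5$ give an error of $5/4$ against a claimed bound of $1$.

\subsection{Divergence along a null direction}

Let $q=S\ge1$ and $N=12q$, and let $\lambda$ take either value from Section~\ref{sec:main}, so that (a) holds. Put $\bm{u}=(1,\dots,1)^T/\sqrt N$, and let the rows of $\bm{G}_n$ be an orthonormal basis of $\bm{u}^\perp$. Since $\norm{\bm{G}_n\bm{z}}_2^2=\norm{\bm{z}}_2^2-\langle\bm{u},\bm{z}\rangle^2$, the Cauchy--Schwarz inequality gives RIP$(3q,1/4)$. Choose
\[
\kappa=\tfrac14,\qquad \bm{x}_0=(b,0,\dots,0)^T,\qquad f_n(\bm{x})=\bm{x}_0+2\norm{\bm{x}-\bm{x}_0}_2\bm{u}.
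\]
Then $f^*=2$, $\theta=3/4$ and $D=\beta=1/2$. Let $t=4\lambda\sqrt N$ and take any $b>t$. Condition~\eqref{eq:printed} holds because $2\Lambda\le\frac{25}{4}\lambda\sqrt q<t$.

If $\norm{\bm{e}_{n-1}}_2>t$, the vector $\bm{x}_0+(2\norm{\bm{e}_{n-1}}_2-t)\bm{u}$ has positive entries and fits the measurements exactly. The gradient of $F_n$ there is $(\lambda\sqrt N-\kappa t)\bm{u}=\bm{0}$, so this vector is $\zhat_n$. By induction from $\norm{\bm{e}_0}_2=b$,
\[
\norm{\bm{e}_n}_2=t+2^n(b-t)\longrightarrow\infty.
\]
Hence no change to $C_1$, $C_2$ and $C_3$ can repair the printed statement. Since $\theta t=3\sqrt6\,\lambda\sqrt{2q}$, the example also shows that the right side of (b) cannot be multiplied by $8$.

\section{Conclusions}

The tracking bound for BPDN-DF follows directly from the optimality conditions of its cost function. Capping the number of spurious coefficients makes the RIP applicable, and the resulting error estimate shows that the cap is inactive. This gives the rate and constants of~\cite{CBR}, together with a sparsity guarantee. It also identifies two requirements missing from the original statement: the steady-state term must cover the shrinkage bias, and the threshold must dominate the noise and the propagated error.

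\section{Appendix}

\subsection{Single-step bound derivation}
\label{app:step}

We first bound $\bm{e}_n$ in terms of $\bm{e}_{n-1}$ and then iterate over $n$. Let $q$ and $B$ be as in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:step}
Let $\rho\ge\sigma+\kappa f^*\norm{\bm{e}_{n-1}}_2$ and $r=(B+\rho)/(1+\kappa-\delta)$. If $\rho+\delta r\le\lambda\sqrt{2q}$, then $\norm{\bm{e}_n}_2\le r$, and $\zhat_n$ has fewer than $2q$ non-zero entries outside the support $\Gamma$ of $\bm{z}_n$.
\end{lemma}

\begin{proof}
Let $\bm{w}$ minimize $F_n$ among the vectors with at most $2q$ non-zero entries outside $\Gamma$. It exists because this set is closed and $F_n$ is continuous and coercive. Put $K=\operatorname{supp}(\bm{w})\setminus\Gamma$, $J=\Gamma\cup K$ and $\bm{h}=\bm{w}-\bm{z}_n$. Then $|J|\le S+2q$, and $\bm{h}$ is supported on $J$.

Write $\bm{A}=\bm{G}_n\bm{W}$. By~\eqref{eq:model}, the gradient of the quadratic part of $F_n$ at $\bm{w}$ is $(1+\kappa)\bm{h}-\bm{v}$, where
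\[
\bm{v}=(\bm{I}-\bm{A}^T\bm{A})\bm{h}+\bm{A}^T\bm{\epsilon}_n
+\kappa\bm{W}^T\bigl(f_n(\bm{W}\zhat_{n-1})-f_n(\bm{W}\bm{z}_{n-1})-\bm{\nu}_n\bigr).
\]
By~\eqref{eq:rip} and the Lipschitz property of $f_n$,
\begin{equation}
\norm{\bm{v}_J}_2\le\delta\norm{\bm{h}}_2+\rho. \label{eq:v}
\end{equation}

Any coordinate $i\in J$ of $\bm{w}$ can be varied without violating the cap. Hence $\bm{v}[i]-(1+\kappa)\bm{h}[i]$ is a subgradient of $\lambda|\cdot|$ at $\bm{w}[i]$, or equivalently
\begin{equation}
(1+\kappa)\bm{w}[i]=T_\lambda\bigl((1+\kappa)\bm{z}_n[i]+\bm{v}[i]\bigr). \label{eq:opt}
\end{equation}
Since $T_\lambda$ is $1$-Lipschitz and $|T_\lambda(t)-t|=\min\{\lambda,|t|\}$, this gives
\[
(1+\kappa)|\bm{h}[i]|\le|\bm{v}[i]|+\min\{\lambda,(1+\kappa)|\bm{z}_n[i]|\},\qquad i\in J.
\]
The minima form an $S$-sparse vector of norm at most $\min\{\lambda\sqrt S,(1+\kappa)b\}\le B$. Taking norms and using~\eqref{eq:v} yields $(1+\kappa)\norm{\bm{h}}_2\le\delta\norm{\bm{h}}_2+\rho+B$, that is, $\norm{\bm{h}}_2\le r$.

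For $i\in K$ we have $\bm{z}_n[i]=0\ne\bm{w}[i]$, so~\eqref{eq:opt} forces $|\bm{v}[i]|>\lambda$. But~\eqref{eq:v} gives $\norm{\bm{v}_K}_2\le\delta r+\rho\le\lambda\sqrt{2q}$. As $q\ge1$, it follows that $|K|<2q$.

The cap is therefore not reached, and any single coordinate of $\bm{w}$, in $J$ or not, can be varied without violating it. So~\eqref{eq:opt} holds for all $i$, which says that $\bm{0}\in\partial F_n(\bm{w})$. Thus $\bm{w}=\zhat_n$ and $\bm{h}=\bm{e}_n$.
\end{proof}

\subsection{Temporal recursion}
\label{app:rec}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r_n=\beta^n\norm{\bm{e}_0}_2+(1-\beta^n)E$, so that $r_0=\norm{\bm{e}_0}_2$. Since $0\le\beta<1$ and $(1+\kappa-\delta)(1-\beta)=D$,
\[
r_n\le\max\{\norm{\bm{e}_0}_2,E\}
\qquad\text{and}\qquad
(1+\kappa-\delta)r_n=B+\sigma+\kappa f^*r_{n-1}.
\]
Suppose that $\norm{\bm{e}_{n-1}}_2\le r_{n-1}$, and take $\rho=\sigma+\kappa f^*r_{n-1}$ in Lemma~\ref{lem:step}. Then $r=r_n$, and $\rho+\delta r\le\sigma+\theta\max\{\norm{\bm{e}_0}_2,E\}\le\lambda\sqrt{2q}$ by~\eqref{eq:cond}. The lemma gives both claims at time $n$.
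\end{proof}

\subsection{Recovering the original constants}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:cbr}]
Inequality~\eqref{eq:omitted} implies (a), and its sum with~\eqref{eq:printed} implies (b). So assume~\eqref{eq:ab}. If $q\ge1$, take $B=\Lambda$, as (a) allows. Then $E=C_1\sqrt q+C_2\errmax+C_3\inmax$. By~\eqref{eq:printed} we have $D>0$ and $E\le b$, so (b) implies~\eqref{eq:cond} and Theorem~\ref{thm:main} applies. If $q=0$, then~\eqref{eq:ab} forces $\bm{z}_n=\bm{0}$ for all $n$ and $\sigma=f^*\norm{\bm{e}_0}_2=0$. By induction, all measurements, predictions and estimates vanish for $n\ge1$, and~\eqref{eq:cbr} is trivial.
\end{proof}

\end{document}
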